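# TWICE DIFFERENTIABLE LAGRANGIANS AND THE NUMBER OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian for a problem with $m$ constraints is concave in its $m+1$ multipliers and has a local saddle point under the standard second-order sufficient condition, but it is not twice differentiable. We show what it costs to remove this defect. Suppose that $s\ge 1$ of the constraints are inequalities, that the abstract constraint restricts the signs of $r$ variables, and that there are $n\ge r+m$ variables in all. Put $k=r+s$. We consider Lagrangians formed, without new primal variables, by adding to the objective a term that is concave in the multipliers and twice continuously differentiable in the primal variables, with second derivatives continuous in the multipliers.

To retain the local saddle points, such a Lagrangian needs at least $m+k(k-1)/2$ multipliers when $k\ge7$, while $m+k(k+1)/2$ always suffice. Thus a single linear inequality can require quadratically many multipliers where the augmented Lagrangian uses two. For $k\le4$ the least number is found exactly. Among such Lagrangians that are affine in the multipliers, one with a semidefinite representable multiplier set exists if and only if $k\le4$. When $k\ge2$ and $n>r+m$, no finite number of multipliers yields a global saddle point in every problem where the augmented Lagrangian has one.

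**Key words.** Lagrange multipliers, augmented Lagrangian, saddle points, second-order conditions, copositive matrices, lower bounds.

**AMS subject classifications.** 90C30, 90C46, 49M29, 15B48

**1. Modified Lagrangians.** A constrained minimization problem can be made into one side of a zero-sum game in many ways, and the choice determines which solutions appear as saddle points. We study this choice for the problem

$$(\mathcal P)\qquad \text{minimize } f_0(x)\ \text{ subject to }\ x\in X,\quad F(x)=\big(f_1(x),\dots,f_m(x)\big)\in U,$$

where the functions $f_i$ are of class $\mathcal C^2$ on $\mathbb R^n$ and

$$X=\mathbb R^r_+\times\mathbb R^{n-r},\qquad U=\mathbb R^s_-\times\{0\}^{m-s}.$$

The ordinary Lagrangian is $L(x,\lambda)=f_0(x)+\langle\lambda,F(x)\rangle$. A feasible point $\bar x$ satisfies the *second-order sufficient condition* if there is a vector $\bar\lambda$ with

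$$(\mathcal S)\qquad \begin{gathered}-\nabla_xL(\bar x,\bar\lambda)\in N_X(\bar x),\qquad \bar\lambda\in N_U(F(\bar x)),\\ \langle \xi,\nabla^2_{xx}L(\bar x,\bar\lambda)\xi\rangle>0\ \text{ for all nonzero }\xi\in W(\bar x).\end{gathered}$$

Here $N_X$ and $N_U$ denote normal cones. The cone $W(\bar x)$ consists of the tangents $\xi$ to $X$ at $\bar x$ such that $\langle\nabla f_i(\bar x),\xi\rangle$ is nonpositive for $i=0$ and for the active inequalities, and zero for the equations.

In his survey [1], Rockafellar gives a central place to the augmented Lagrangian

$$\widetilde L(x,\lambda,\eta)=f_0(x)+\frac1{2\eta}\sum_{i\le s}\Big(\max\{0,\lambda_i+\eta f_i(x)\}^2-\lambda_i^2\Big)+\sum_{i>s}\Big(\lambda_if_i(x)+\frac\eta2f_i(x)^2\Big).$$

It is concave in the $m+1$ variables $(\lambda,\eta)\in\mathbb R^m\times(0,\infty)$, so its dual problem is one of concave maximization [1, Proposition 7.1]. It has a local saddle point whenever $(\mathcal S)$ holds [1, Theorem 7.4(b)]. This fact goes back to [2], [3] for $X=\mathbb R^n$, and its extension to polyhedral $X$ is one of the new results of [1]. But the second derivatives of $\widetilde L$ can jump [1, Proposition 7.2].

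Smoother substitutes have long been available. They include the Lagrangians of Mangasarian [4], the cubic Lagrangian studied by Kiwiel [5], and the exponential Lagrangian [6]; see Dolgopolik [7] for a unified treatment. Saddle point theorems for these typically assume strict complementarity. The game framework of [1, §§5–6] allows the multiplier space to be changed at will, however, so one may hope for a function having all three virtues. We ask how large its multiplier space has to be.

DEFINITION 1.1. For given $n,m,r,s$, a *scheme with $D$ multipliers* consists of a nonempty convex set $Y\subset\mathbb R^D$ and a function $\rho:\mathbb R^n\times\mathbb R^m\times Y\to\mathbb R$ such that, for $x\in X$ and $u\in\mathbb R^m$, the function $\rho(x,u,\cdot)$ is concave and

$$\sup_{y\in Y}\rho(x,u,y)=\begin{cases}0&\text{if }u\in U,\\ \infty&\text{if }u\notin U.\end{cases}\tag{1.1}$$

The Lagrangian it assigns to $(\mathcal P)$ is $\widehat L(x,y)=f_0(x)+\rho(x,F(x),y)$.

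The scheme is *twice smooth* if $\rho$ is $\mathcal C^2$ in $(x,u)$ for each $y$, and these second derivatives depend continuously on $y$. It has the *saddle point property* if, for every problem $(\mathcal P)$ and every $\bar x$ satisfying $(\mathcal S)$, there are $\bar y\in Y$ and a neighborhood $V$ of $\bar x$ such that $(\bar x,\bar y)$ is a saddle point of $\widehat L$ on $(X\cap V)\times Y$.

Condition (1.1) makes $(\mathcal P)$ the problem of the minimizing player. As in [1], that player's strategy set remains $X$. This restriction matters, since slack variables would move the inequalities into a larger abstract constraint and leave only equations to be dualized.

We assume throughout that

$$s\ge1,\qquad n\ge r+m,\qquad k=r+s.$$

Let $D^*$ be the least number of multipliers in a twice smooth scheme with the saddle point property. Our main result, proved in §§2–5, is that

$$\begin{aligned}&D^*=m+1+\binom k2-\binom r2&&\text{for }k\le4,\\ &m+\binom k2\le D^*\le m+\binom{k+1}2&&\text{for }k\ge7.\end{aligned}\tag{1.2}$$

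The disappearance of $\binom r2$ from the second line is the surprise. The sign restrictions are never dualized, and without inequality constraints they would cost nothing, because $\widetilde L$ would then be twice smooth. Yet one inequality is enough to make them cost about one multiplier for each pair. For $X=\mathbb R^{n-1}_+\times\mathbb R$ with $n\ge7$ and $m=s=1$, the count rises from $2$ to at least $1+n(n-1)/2$.

Schemes that are affine in $y$ are treated in §6, and global saddle points in §7.

**2. Saddle points and copositive matrices.** All our lower bounds come from one system of linearly independent constraints,

$$f_i(x)=-x_{r+i}\quad\text{for }i=1,\dots,m.\tag{2.1}$$

Only the objective will vary, so the bounds apply even to schemes designed for these constraints alone. We identify $w\in\mathbb R^k$ with $(w,0)\in\mathbb R^n$. Such a point is feasible when $w\ge0$, and it belongs to $X$ when it lies in

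$$T=\mathbb R^r_+\times\mathbb R^s.$$

For a symmetric $k\times k$ matrix $A$ write $A[w]=\langle w,Aw\rangle$. Two closed convex cones of such matrices govern the problem:

$$\mathcal C=\{A\mid A[w]\ge0\text{ for }w\ge0\},\qquad \mathcal T=\{A\mid A[w]\ge0\text{ for }w\in T\}\subset\mathcal C.$$

The members of $\mathcal C$ are the *copositive* matrices. They are *strictly* copositive if $A[w]>0$ for nonzero $w\ge0$. We write $A\preceq B$ to mean $B-A\in\mathcal T$. Because $e_i\pm e_j\in T$ when $j>r$, we have

$$2|P_{ij}|\le P_{ii}+P_{jj}\quad\text{for }P\in\mathcal T,\ j>r.\tag{2.2}$$

Given a twice smooth scheme, take $F$ from (2.1) and put

$$g(x,y)=\rho(x,F(x),y),\qquad h(y)=\nabla_xg(0,y),\qquad H(y)=-\tfrac12\nabla^2_{ww}g(0,y),$$

$$Y_0=\{y\in Y\mid g(0,y)=0,\ h_j(y)=0\text{ for }j\le r\},\qquad Z=\{y\in Y_0\mid h(y)=0\}.$$

PROPOSITION 2.1. *Every twice smooth scheme has the following properties.*

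(a) *The sets $Y_0$ and $Z$ are convex, $h$ is affine on $Y_0$, and $H(\cdot)[w]$ is convex on $Y_0$ for each $w\in T$.*

(b) *$H(y)\in\mathcal C$ for all $y\in Z$.*

(c) *Suppose the first $r$ components of $\nabla f_0(0)$ vanish, and $(0,y)$ is a local saddle point for the problem with constraints (2.1). Then $y\in Y_0$, $h(y)=-\nabla f_0(0)$, and $H(y)\preceq\frac12\nabla^2_{ww}f_0(0)$.*

*Proof.* By (1.1), $g(x,y)\le0$ for feasible $x$. In particular $g(0,\cdot)$ is concave and nonpositive, so its zero set is convex. On that set,

$$\langle h(y),x\rangle=\lim_{t\downarrow0}g(tx,y)/t$$

is concave in $y$ for each $x\in X$. For $j>r$ we can take $x=\pm e_j$, so $h_j$ is affine. For $j\le r$ the function $h_j$ is concave and nonpositive, since $te_j$ is feasible, and its zero set is therefore convex. This proves the assertions about $Y_0$, $Z$ and $h$. On $Y_0$ we have

$$H(y)[w]=\lim_{t\downarrow0}\big(t\langle h(y),w\rangle-g(tw,y)\big)/t^2,$$

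which gives the rest of (a) as well as (b).

In (c), the maximizing half of the saddle point condition says that $g(0,y)=0$. The other half says that $f_0+g(\cdot,y)$ has a local minimum over $X$ at $0$. Its partial derivatives there vanish for $j>r$ and are nonnegative for $j\le r$. In the latter case they equal $h_j(y)\le0$. The whole gradient thus vanishes, and the second-order term must be nonnegative on $T$. □

In the familiar modified Lagrangians, $\rho$ depends only on the constraint values and the multipliers. A single sign restriction rules out every twice smooth scheme of that kind.

THEOREM 2.2. *If $r\ge1$, no twice smooth scheme in which $\rho$ is independent of $x$ has the saddle point property.*

*Proof.* Take $f_0(x)=|x|^2+4x_1x_k$ with the constraints (2.1). The origin satisfies $(\mathcal S)$ with $\bar\lambda=0$. A local saddle point $(0,y)$ would have $y\in Z$ by Proposition 2.1(c), hence $H(y)_{kk}\ge0$. The first row of $H(y)$ vanishes, because $g$ doesn't involve $x_1$. For $w=2e_1-e_k\in T$ we would get $H(y)_{kk}=H(y)[w]\le f_0(w)=-3$. □

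This proof uses neither concavity nor the dimension of $Y$. For schemes that do depend on $x$, we collect the consequences of the saddle point property as follows.

PROPOSITION 2.3. *For a twice smooth scheme with $D$ multipliers and the saddle point property:*

(a) *every strictly copositive $Q$ satisfies $H(z)\preceq Q$ for some $z\in Z$;*

(b) *there is a subspace $E\subset\mathbb R^D$ with $\dim E\le D-m$ and $Z-Z\subset E$;*

(c) *$E$ contains a vector $\zeta\ne0$ such that $H(y+t\zeta)\preceq H(y)$ whenever $t\ge0$ and both $y$ and $y+t\zeta$ lie in $Y_0$.*

*Proof.* For (a), apply Proposition 2.1(c) to

$$f_0(x)=Q[(x_1,\dots,x_k)]+\sum_{j>k}x_j^2,$$

for which the origin satisfies $(\mathcal S)$ with $\bar\lambda=0$.

Next let $\lambda\in\mathbb R^m$ have positive components, let $M>0$, and take

$$f_0(x)=\sum_{i=1}^m\lambda_ix_{r+i}+|x|^2-Mx_k^2 .$$

Every $\xi\in W(0)$ has $\xi_k=0$, so $(\mathcal S)$ holds with $\bar\lambda=\lambda$. We obtain $y^M\in Y_0$ with

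$$h(y^M)=-\sum_{i=1}^m\lambda_ie_{r+i},\qquad H(y^M)\preceq I-Me_ke_k^{\mathsf T}.\tag{2.3}$$

Extend $h|_{Y_0}$ affinely to the affine hull of $Y_0$, and let $E$ be the kernel of its linear part. By varying $\lambda$ we see that the rank is at least $m$. This gives (b).

Now fix $\lambda$ and let $M\to\infty$. The finite convex function $H(\cdot)[e_k]$ has an affine minorant on $Y_0$, but it tends to $-\infty$ along $y^M$. Hence $|y^M|\to\infty$. Along a subsequence,

$$(y^M-y^1)/|y^M-y^1|\to\zeta\in E,\qquad |\zeta|=1.\tag{2.4}$$

For $y$ and $t$ as in (c), put $\tau_M=t/|y^M-y^1|$. The points $y+\tau_M(y^M-y)$ eventually lie in $Y_0$ and converge to $y+t\zeta$. By convexity and (2.3),

$$H\big(y+\tau_M(y^M-y)\big)\preceq(1-\tau_M)H(y)+\tau_MI.$$

Since $H$ is continuous, (c) follows in the limit. □

**3. Counting multipliers.** Proposition 2.3(a) doesn't bound the dimension by itself, because countably many values of $H$ could satisfy it. Convexity is what produces a bound. Near a copositive matrix from which little can be subtracted, $H$ is forced to be nearly affine.

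We'll repeatedly use the following consequence of the compactness of the unit sphere.

$(*)$ *Let $q_1,q_2$ be quadratic forms and $K$ a closed cone. Suppose $q_2\ge0$ on $K$, and $q_1>0$ at the nonzero points of $K$ where $q_2=0$. Then $q_1+tq_2>0$ on $K\setminus\{0\}$ for all large $t$.*

A *zero* of $A\in\mathcal C$ is a vector $w\ge0$ with $A[w]=0$.

PROPOSITION 3.1. *Let $A\in\mathcal C$, choose finitely many of its zeros, and let $\varphi(B)$ be the sum of $B[v]$ over the chosen zeros $v$. Define*

$$\mathcal K=\{B\mid\varphi(B)=0,\ B[w]\ge0\text{ for every zero }w\text{ of }A\}.$$

*Suppose $\Pi$ is a linear mapping from the symmetric matrices to $\mathbb R^d$ such that $\Pi\mathcal K$ has nonempty interior and, for some constant $c\ge0$,*

$$|\Pi P|\le c\,\varphi(P)\quad\text{for all }P\in\mathcal T.\tag{3.1}$$

*Then $D^*\ge m+d+1$.*

*Proof.* Consider a twice smooth scheme with the saddle point property. By Proposition 2.3 it's enough to rule out $\dim E\le d$. Since $\zeta\neq0$, we may assume $d\ge1$.

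Choose $B_0,\dots,B_d\in\mathcal K$ whose images under $\Pi$ are affinely independent. There is then a $\delta>0$ such that

$$\Big|\sum_i\alpha_i\Pi B_i\Big|\ge\delta\quad\text{whenever}\quad\sum_i\alpha_i=0,\quad\sum_i|\alpha_i|=2.\tag{3.2}$$

Fix $\varepsilon>0$ with $3c\varepsilon\varphi(I)<\delta$. By $(*)$, the matrices $Q_i=tA+B_i+\varepsilon I$ are all strictly copositive for some $t$. Take $z_i\in Z$ with $H(z_i)\preceq Q_i$. For $\mu$ in the unit simplex, put

$$z(\mu)=\sum_i\mu_iz_i,\qquad P(\mu)=\sum_i\mu_iQ_i-H(z(\mu)).$$

By Proposition 2.1 we have $P(\mu)\in\mathcal T$ and $H(z(\mu))\in\mathcal C$. The values of $\varphi$ at these two matrices are nonnegative and add up to $\varepsilon\varphi(I)$, so each is at most $\varepsilon\varphi(I)$.

If $\dim E\le d$, the vectors $z_1-z_0,\dots,z_d-z_0,\zeta$ are linearly dependent. As $\zeta\ne0$, a dependence can be written in the form $\sum_i\alpha_iz_i=\tau\zeta$, with $\tau\ge0$ and $\alpha$ as in (3.2). The positive and negative parts $\mu,\mu'$ of $\alpha$ lie in the simplex, and $z(\mu)=z(\mu')+\tau\zeta$. Proposition 2.3(c) gives

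$$P'=H(z(\mu'))-H(z(\mu))\in\mathcal T,\qquad\varphi(P')\le\varepsilon\varphi(I).$$

But $\sum_i\alpha_iB_i=P(\mu)-P(\mu')-P'$. Applying (3.1) to the three terms, we get $|\sum_i\alpha_i\Pi B_i|\le3c\varepsilon\varphi(I)$, contrary to (3.2). □

THEOREM 3.2. *For every $k$, one has $D^*\ge m+1+\binom k2-\binom r2$.*

*Proof.* Take $A=0$ and choose the zeros $e_1,\dots,e_k$, so that $\varphi$ is the trace. Let $\Pi$ list the $\binom k2-\binom r2$ entries in the positions $i<j$ with $j>r$. The cone $\mathcal K$ contains all nonnegative matrices with zero diagonal, and (3.1) follows from (2.2). □

The continuity of $H$ was used only for Proposition 2.3(c). Without it the same argument, with $\zeta$ omitted, gives $m+d$ in place of $m+d+1$.

Lower bounds on the dimension of a space of prices have a precedent in the economic theory of message spaces; see Mount and Reiter [8] and, for nonconvex problems, Calsamiglia [9]. There the obstacle is the decentralization of information, whereas here it is differentiability.

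**4. The cost of sign restrictions.** To remove the term $\binom r2$ we need a better choice of $A$. We want to select few zeros, so that $\mathcal K$ stays large, and yet have no nonzero form in $\mathcal T$ vanish at all of them.

In this section $k\ge7$, and indices are read modulo $k$. In particular the coordinate with index $0$ is unrestricted in $T$. Put

$$\theta=\pi/k,\qquad p=2\cos\theta,\qquad q=2\cos3\theta,\qquad a=2+pq,\qquad b=p+q,$$

and define the symmetric circulant matrix $A$ by

$$(Aw)_i=w_{i-2}-bw_{i-1}+aw_i-bw_{i+1}+w_{i+2}.\tag{4.1}$$

In terms of the shift $S$, this operator is $(S+S^{-1}-p)(S+S^{-1}-q)$. Since $q>0$ and $p^2>3$, we have

$$b>1,\qquad b^2-a-1=p^2+pq+q^2-3>0.\tag{4.2}$$

The sequence

$$\sigma(i)=\sin((i-1)\theta)\,\sin(i\theta)\,\sin((i+1)\theta),\qquad i\in\mathbb Z,$$

is a linear combination of $\sin i\theta$ and $\sin3i\theta$, so the difference operator in (4.1) annihilates it. It satisfies $\sigma(i+k)=-\sigma(i)$, vanishes at $-1,0,1$, and is positive at $2,\dots,k-2$. Define $v^j\in\mathbb R^k_+$ by

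$$v^j_i=|\sigma(i-j)|/(2\sigma(2)).$$

The only vanishing coordinates of $v^j$ are those with indices $j-1,j,j+1$.

PROPOSITION 4.1. *One has $Av^j=e_j$, so the vectors $v^j$ form a basis. The matrix $A$ is copositive, and its zeros are the nonnegative combinations of two consecutive vectors $v^j,v^{j+1}$.*

*Proof.* Since $|\sigma|=\sigma$ on $\{-1,\dots,k+1\}$, we have $(Av^0)_i=0$ for $i=1,\dots,k-1$. Also $(Av^0)_0=v^0_{-2}+v^0_2=1$. By rotation, $Av^j=e_j$. It follows that $\langle v^i,Av^j\rangle=v^i_j=0$ for equal or adjacent indices, so the form vanishes at the stated combinations.

Consider (4.1) also on the $k$-dimensional space of antiperiodic sequences, those with $\tilde w_{i+k}=-\tilde w_i$. There it is a symmetric operator $\widetilde A$ with eigenvalues $(2\cos\ell\theta-p)(2\cos\ell\theta-q)$ for odd $\ell\in(-k,k]$. These are nonnegative, because no odd number lies strictly between $1$ and $3$.

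Let $w\ge0$ have $w_0=0$, and let $\tilde w$ be the antiperiodic sequence agreeing with $w$ at $0,\dots,k-1$. Both quadratic forms are given by the expression

$$\sum_{i=0}^{k-1}\big(aw_i^2-2bw_iw_{i+1}+2w_iw_{i+2}\big).$$

Only the term $2w_{k-1}w_{k+1}$ changes in passing to $\tilde w$. Hence

$$A[w]=\widetilde A[\tilde w]+4w_{-1}w_1\ge0.\tag{4.3}$$

A general $w\ge0$ has the form $w'+t\mathbf 1$, where $t\ge0$ and $w'\ge0$ has a vanishing coordinate. Since $A\mathbf 1=(2-p)(2-q)\mathbf 1$, we get $A[w]\ge A[w']\ge0$, and the first inequality is strict when $t>0$. Thus $A$ is copositive.

If $w$ is a zero, then $t=0$, and (4.3) shows that two consecutive coordinates vanish. After a rotation we have $w_0=w_1=0$ and $\widetilde A\tilde w=0$. A solution of this recurrence is determined by its values at $-1,0,1,2$. The solutions $\sigma(i)$ and $\sigma(i-1)$ are nonzero at just one of these indices each, namely $2$ and $-1$. So $\tilde w$ is a combination of them, and $w$ is a combination of $v^0$ and $v^1$. The coefficients are nonnegative because $w_2\ge0$ and $w_{k-1}\ge0$. □

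These matrices, with their copositivity and zeros, are due to Hildebrand [10]; we have included a proof for completeness. For $k=5$, formula (4.1) gives the Horn matrix [11]. What we need in addition is the following rigidity property, in which the unrestricted coordinate plays the decisive part.

PROPOSITION 4.2. *If $P\in\mathcal T$ satisfies $P[v^j]=0$ for all $j$, and also $P[v^{-1}+v^0]=0$, then $P=0$.*

*Proof.* Each $v^j$ minimizes $P[\cdot]$ over $T$. Therefore $(Pv^j)_i\ge0$, with equality when $v^j_i>0$ or $i=0$. The matrix $N=PA^{-1}$, whose columns are the vectors $Pv^j$, is thus nonnegative and cyclically tridiagonal, and its row $0$ vanishes. Write

$$\alpha_i=N_{i,i-1},\qquad\beta_i=N_{ii},\qquad\gamma_i=N_{i,i+1}.$$

The last hypothesis gives $0=\langle v^{-1},Pv^0\rangle=v^{-1}_1\alpha_1$, so $\alpha_1=0$. From $P=NA$ and $k\ge7$ we read off

$$\begin{aligned}P_{i,i-1}&=a\alpha_i-b\beta_i+\gamma_i,&\qquad P_{i,i-2}&=\beta_i-b\alpha_i,\\ P_{i,i-3}&=\alpha_i,& P_{i,i+2}&=\beta_i-b\gamma_i.\end{aligned}$$

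Whenever a row of $N$ vanishes, so does that row of $P$, and by symmetry so does that column of $P$.

From $P_{10}=P_{20}=P_{30}=0$ we obtain

$$\gamma_1=b\beta_1,\qquad\beta_2=b\alpha_2,\qquad\alpha_3=0.$$

The equation $P_{13}=P_{31}$ now says that $(1-b^2)\beta_1=\beta_3\ge0$. By (4.2), $\beta_1=\gamma_1=0$, so row $1$ of $N$ vanishes.

Consequently $P_{21}=P_{41}=0$, which gives $\gamma_2=(b^2-a)\alpha_2$ and $\alpha_4=0$. The equation $P_{24}=P_{42}$ becomes $b(1+a-b^2)\alpha_2=\beta_4\ge0$. By (4.2) again, $\alpha_2=0$.

From the vanishing of row $0$ and $\alpha_1$ we have deduced that of row $1$ and $\alpha_2$. The relations used in this deduction are invariant under rotation, so it can be repeated around the cycle. Hence $N=0$ and $P=0$. □

THEOREM 4.3. *If $k\ge7$, then $D^*\ge m+\binom k2$.*

*Proof.* Apply Proposition 3.1 to the matrix (4.1), choosing the $k$ zeros $v^j$ together with $v^{-1}+v^0$. By Proposition 4.2, $\varphi$ is positive on $\mathcal T\setminus\{0\}$. Since $\mathcal T$ is a closed cone, (3.1) holds for every linear $\Pi$.

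The numbers $\langle v^i,Bv^j\rangle$, indexed by unordered pairs, are coordinates on the space of symmetric matrices. Let $\Pi$ list those with $i\ne j$, omitting the pair $\{-1,0\}$, so that $d=\binom k2-1$. If the listed coordinates of $B$ are nonnegative and the others vanish, then $B\in\mathcal K$ by Proposition 4.1. Thus $\Pi\mathcal K\supset\mathbb R^d_+$, and the bound follows. □

**5. Upper bounds.** The preceding arguments suggest using a copositive matrix as a multiplier. We return now to general constraints and put

$$w(x,u)=(x_1,\dots,x_r,-u_1,\dots,-u_s).$$

This vector lies in $T$ when $x\in X$, and it is nonnegative when also $u\in U$. No constraint qualification will be needed.

PROPOSITION 5.1. *Suppose $\bar x$ and $\bar\lambda$ satisfy $(\mathcal S)$. Let $I_+$ consist of the indices $i>s$ and the indices $i\le s$ with $\bar\lambda_i>0$. There exist $M>0$ and $C\in\mathcal C$ such that*

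$$L(x,\bar\lambda)+M\sum_{i\in I_+}f_i(x)^2-C[w(x,F(x))]\ge f_0(\bar x)\tag{5.1}$$

*for all $x\in X$ near $\bar x$.*

*Proof.* Let $J$ index the components of $w(x,F(x))$ that vanish at $\bar x$, and let $G$ be the Jacobian of these components there. Put $\ell=\nabla_xL(\bar x,\bar\lambda)$ and

$$R(\xi)=\langle\ell,\xi\rangle^2+\sum_{i\in I_+}\langle\nabla f_i(\bar x),\xi\rangle^2.$$

If $G\xi\ge0$ and $R(\xi)=0$, then $\xi\in W(\bar x)$. By $(\mathcal S)$ and $(*)$ there are $M,\varepsilon>0$ such that

$$q_0(\xi)=\tfrac12\langle\xi,\nabla^2_{xx}L(\bar x,\bar\lambda)\xi\rangle+MR(\xi)-\varepsilon|\xi|^2$$

is positive for all nonzero $\xi$ with $G\xi\ge0$.

By $(*)$ once more, for large $t$ the form $q_0(\xi)+t|G\xi-\omega|^2$ is positive at the nonzero points $(\xi,\omega)$ of $\mathbb R^n\times\mathbb R^J_+$. In particular it is positive definite in $\xi$ when $\omega=0$. Its minimum over $\xi$ is therefore attained for every $\omega\in\mathbb R^J$ and is a quadratic form $C_J[\omega]$. This form is copositive, and $C_J[G\xi]\le q_0(\xi)$ for all $\xi$. Extend $C_J$ by zeros to $C\in\mathcal C$.

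For $x=\bar x+\xi\in X$ we have $\langle\ell,\xi\rangle\ge0$, and hence $\langle\ell,\xi\rangle\ge M\langle\ell,\xi\rangle^2$ when $\xi$ is small. By Taylor expansion, the left side of (5.1) is then at least

$$f_0(\bar x)+q_0(\xi)-C_J[G\xi]+\varepsilon|\xi|^2+o(|\xi|^2),$$

and the assertion follows. □

The passage from $q_0$ to $C_J$ is essentially a theorem of Martin and Jacobson [12]. We also need the theorem of Diananda [13]: a copositive matrix of order at most four is the sum of a positive semidefinite matrix and a symmetric matrix with nonnegative entries.

THEOREM 5.2. *For every $k$, one has $D^*\le m+\binom{k+1}2$. For $k\le4$, one has $D^*=m+1+\binom k2-\binom r2$.*

*Proof.* For $\lambda\ge0$ and $\eta>0$ define

$$\vartheta(u;\lambda,\eta)=\int_0^u\max\{0,\sqrt\lambda+t\sqrt\eta\}^2\,dt.$$

This function is $\mathcal C^2$ in $u$, with second derivative continuous in all arguments, and it is nonpositive for $u\le0$. When $\sqrt\lambda+u\sqrt\eta\ge0$ it equals

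$$\lambda u+\sqrt{\lambda\eta}\,u^2+\eta u^3/3.\tag{5.2}$$

So it is concave in $(\lambda,\eta)$ for $u\ge0$. For $t<0$ the integrand is the infimum of the convex function $(\sqrt\lambda-\sqrt\mu)^2$ over $\mu\ge t^2\eta$, and is therefore convex in $(\lambda,\eta)$. This gives concavity for $u<0$ too.

Consider

$$\rho(x,u,y)=\sum_{i\le s}\vartheta(u_i;\lambda_i,\eta)+\sum_{i>s}(\lambda_iu_i+\eta u_i^2)-\Gamma(B)[w(x,u)],\tag{5.3}$$

where $y=(\lambda,\eta,B)$ has $\lambda\in\mathbb R^s_+\times\mathbb R^{m-s}$, $\eta>0$ and $B\in\mathcal B$. We make one of two choices for $\mathcal B$ and $\Gamma$.

For general $k$, let $\mathcal B$ be the space of symmetric matrices of trace zero, which has dimension $\binom{k+1}2-1$, and put

$$\Gamma(B)=B-\min\{B[v]\mid v\ge0,\ |v|=1\}\,I.$$

For $k\le4$, let $\mathcal B$ instead consist of the nonnegative symmetric matrices whose diagonal and leading $r\times r$ block vanish, and put $\Gamma(B)=B$. This cone has dimension $\binom k2-\binom r2$.

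In both cases $\Gamma$ is continuous with values in $\mathcal C$, $\Gamma(0)=0$, and $\Gamma(\cdot)[w]$ is convex. Thus (5.3) is nonpositive for $(x,u)\in X\times U$, and (1.1) follows on taking $\lambda=0$, $B=0$ and $\eta\to\infty$. We have a twice smooth scheme.

In both cases, moreover, every $C\in\mathcal C$ satisfies $\Gamma(B)\preceq C$ for some $B\in\mathcal B$. In the first case take the trace-free part of $C$. In the second, use Diananda's theorem and discard the semidefinite summand along with the diagonal and leading block of the nonnegative summand. Everything discarded lies in $\mathcal T$.

Now let $\bar x,\bar\lambda,M,C$ be as in Proposition 5.1. Choose $B$ with $\Gamma(B)\preceq C$, and choose $\eta\ge M$ so that $\sqrt{\bar\lambda_i\eta}>M$ for all $i\le s$ in $I_+$. Put $\bar y=(\bar\lambda,\eta,B)$. By (5.2) and the inequality $\vartheta(\cdot\,;0,\eta)\ge0$, the function $\widehat L(\cdot,\bar y)$ majorizes the left side of (5.1) on $X$ near $\bar x$. Hence

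$$\widehat L(x,\bar y)\ge f_0(\bar x)\ge\widehat L(\bar x,y)$$

for all such $x$ and all $y\in Y$, which is the saddle point condition. Counting variables gives the upper bounds, and Theorem 3.2 gives equality for $k\le4$. □

The scalar terms in (5.3) are those of the cubic Lagrangian [4], [5], with the penalty parameter rescaled. Multipliers attached to products of constraints, and copositive matrix multipliers, are familiar in nonconvex quadratic programming; see Shor [14] and Burer [15].

This completes the proof of (1.2). We have not determined $D^*$ exactly for $k\ge5$. The two bounds in (1.2) differ by $k$ when $k\ge7$, while for $k=5,6$ we have only Theorems 3.2 and 5.2.

**6. Linear schemes.** Call a scheme *linear* if

$$\rho(x,u,y)=\psi_0(x,u)+\sum_{j=1}^Dy_j\psi_j(x,u)$$

with functions $\psi_j$ of class $\mathcal C^2$. Such a scheme is automatically twice smooth. An example, polynomial in all its variables, is

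$$\sum_{i\le s}(\lambda_iu_i+\mu_iu_i^2+\nu_iu_i^3)+\sum_{i>s}(\lambda_iu_i+\eta u_i^2)-C[w(x,u)],\tag{6.1}$$

where $\eta\ge0$, $C\in\mathcal C$, and

$$\lambda_i\ge0,\qquad\nu_i\ge0,\qquad\mu_i^2\le4\lambda_i\nu_i\quad\text{for }i\le s.\tag{6.2}$$

Condition (6.2) makes each cubic nonpositive for $u_i\le0$, and (1.1) follows by varying $\lambda$ alone. The saddle point property follows from Proposition 5.1 as before. One takes $\eta=M$, chooses $\mu_i>M$ and $\nu_i=\mu_i^2/(4\bar\lambda_i)$ when $\bar\lambda_i>0$, and sets $\mu_i=\nu_i=0$ otherwise. For $k\le4$, the matrix $C$ can again be confined to the polyhedral cone $\mathcal B$ in the proof of Theorem 5.2.

A set is *semidefinite representable* if it is a linear image of the solution set of a linear matrix inequality. This class is preserved by affine images, affine sections and sums, and also by closure [16]. Bodirsky, Kummer and Thom [17] proved that the cone $\mathcal C_5$ of copositive $5\times5$ matrices does not belong to it.

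THEOREM 6.1. *A linear scheme with the saddle point property and a semidefinite representable multiplier set $Y$ exists if and only if $k\le4$.*

*Proof.* For $k\le4$ use (6.1) with $C\in\mathcal B$, noting that (6.2) is a $2\times2$ matrix inequality.

Suppose such a scheme exists with $k\ge5$. Fix five indices, the last being $k$, and use a prime to denote the corresponding principal submatrix. Let $\mathcal D$ be the cone of sums of positive semidefinite and nonnegative symmetric $5\times5$ matrices.

If $P\in\mathcal T$, then $P'$ is nonnegative as a form on $\mathbb R^4_+\times\mathbb R$. If its last diagonal entry is zero, its last row vanishes. Otherwise we can complete the square in the last variable. Either way, $P'$ is a positive semidefinite matrix plus a copositive matrix supported on four indices. So $P'\in\mathcal D$ by Diananda's theorem.

Now $Z$ is an affine section of $Y$, and $H$ is affine. The set $\{H(z)'\mid z\in Z\}+\mathcal D$ is therefore semidefinite representable. It lies in $\mathcal C_5$ by Proposition 2.1(b). It contains every strictly copositive $5\times5$ matrix, as we see by adjoining an identity block and applying Proposition 2.3(a). Its closure is thus $\mathcal C_5$, contradicting [17]. □

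For a single inequality, the least size of a linear scheme can be found in every dimension. It jumps at the same threshold.

THEOREM 6.2. *Let $m=s=1$. The least number of multipliers in a linear scheme with the saddle point property is $r+3$ for $r\le3$, and $2+\binom{r+2}2$ for $r\ge4$.*

*Proof.* For $r\le3$, the scheme (6.1) with $C\in\mathcal B$ has $r+3$ multipliers, there being no need for $\eta$. In general its functions form a convex subset of the space spanned by $u$, $u^3$ and the quadratic forms in $w$. That space has dimension $2+\binom{k+1}2$. These are the upper bounds.

For the lower bounds, let $\dot H$ be the linear part of the affine mapping $H$. We claim that $\dot H\zeta=0$. By (2.4), the quotients

$$\big(g(x,y^M)-g(x,y^1)\big)/|y^M-y^1|$$

converge, in a finite-dimensional space of $\mathcal C^2$ functions, to a function that is nonpositive at feasible points and vanishes with its gradient at $0$. Hence $\dot H\zeta\in\mathcal C$. On the other hand $H(y^M)\preceq I$ gives $-\dot H\zeta\in\mathcal T\subset\mathcal C$. The cone $\mathcal C$ is pointed, so the claim holds, and

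$$D\ge1+\dim E\ge2+\dim\dot H(E).\tag{6.3}$$

Suppose next that $A$ spans an extreme ray of $\mathcal C$ and $A\notin\mathcal T$. For $t,\varepsilon>0$, Proposition 2.3(a) gives

$$tA+\varepsilon I=H(z_\varepsilon)+P_\varepsilon,\qquad z_\varepsilon\in Z,\quad P_\varepsilon\in\mathcal T.$$

Both summands lie in the closed pointed cone $\mathcal C$, so they stay bounded as $\varepsilon\downarrow0$. Any cluster point of $P_\varepsilon$ is a nonnegative multiple of $A$ lying in $\mathcal T$, and must be zero. Thus $tA$ belongs to the closure of $H(Z)$ for every $t>0$. Since $H(Z)$ lies in a translate of $\dot H(E)$, we conclude that $A\in\dot H(E)$.

In a copositive matrix, a row with zero diagonal entry is nonnegative. It follows that the $r$ matrices $e_ie_k^{\mathsf T}+e_ke_i^{\mathsf T}$, $i\le r$, are extreme, and by (2.2) they are not in $\mathcal T$. By (2.3), $\dot H(E)$ also contains a matrix with nonzero $(k,k)$ entry. Therefore (6.3) gives $D\ge r+3$.

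For $r\ge4$ use the $5\times5$ Horn matrix, whose entries are $-1$ in cyclically adjacent positions and $1$ elsewhere. It is extreme in $\mathcal C_5$ by the theorem of Hall and Newman [11], and its form is negative at $e_2+e_3-e_5$. Place it on any five indices, the last being $k$, and fill in zeros. The resulting matrix $A$ is not in $\mathcal T$, and it is extreme by the observation about zero diagonal entries.

The same holds for $\Delta A\Delta$ with any positive diagonal matrix $\Delta$. Since the Horn matrix has no zero entry and the monomials $\Delta_{ii}\Delta_{jj}$, $i\le j$, are linearly independent, these scalings span all symmetric matrices supported on the five indices. Every pair of indices occurs in such a set of five. Hence $\dim\dot H(E)=\binom{k+1}2$, and (6.3) completes the proof. □

**7. Problems with several solutions.** The saddle point property concerns one solution at a time. The augmented Lagrangian does more: its global saddle points are characterized in [1, Theorem 6.3] through the value function alone, however many optimal solutions there may be. Here a twice smooth scheme can't keep up at any finite size.

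THEOREM 7.1. *Suppose $k\ge2$ and $n>r+m$. For every twice smooth scheme with $D$ multipliers there is a problem, with the constraints (2.1) and a $\mathcal C^\infty$ objective, for which $\widetilde L$ has a global saddle point but $\widehat L$ has no saddle point on $X\times Y$. The problem has exactly $D+2$ optimal solutions, each satisfying $(\mathcal S)$ with $\bar\lambda=0$.*

*Proof.* Let $\nu=D+2$ and $0<\varepsilon<1/(2\nu)$. Choose $\mathcal C^\infty$ functions $\chi_i:\mathbb R\to[0,1]$ with $\chi_i(j)=\delta_{ij}$ for $i,j=1,\dots,\nu$, and consider the objectives

$$f_0^i(x)=2\chi_i(x_n)x_1x_k+\varepsilon(x_1^2+\cdots+x_{n-1}^2)+\prod_{j=1}^\nu(x_n-j)^2.$$

In each problem the optimal value is $0$ and the optimal solutions are the points $x^j=je_n$. They satisfy $(\mathcal S)$ with $\bar\lambda=0$.

If $x\in X$ has $x_1x_k<0$, the negative factor violates an inequality constraint, and its square appears in $\widetilde L(x,0,2/\varepsilon)$ with weight $1/\varepsilon$. The inequality $2|\alpha\beta|\le\varepsilon\alpha^2+\beta^2/\varepsilon$ therefore shows that $\widetilde L(\cdot,0,2/\varepsilon)\ge0$ on $X$. So $\widetilde L$ has a global saddle point in each problem.

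Suppose $\widehat L$ also has one in each problem, with multiplier vector $y^i$. Then $\widehat L(\cdot,y^i)\ge0$ on $X$ in problem $i$, and by (1.1) every pair $(x^j,y^i)$ is a saddle point for that problem. Translation along $e_n$ preserves $X$ and $F$, so Proposition 2.1 applies at each $x^j$. Write $H^j$ for the corresponding matrix function. For $\mu$ in the unit simplex and $y(\mu)=\sum_i\mu_iy^i$, we obtain

$$H^j(y(\mu))\in\mathcal C,\qquad H^j(y(\mu))\preceq\mu_j(e_1e_k^{\mathsf T}+e_ke_1^{\mathsf T})+\varepsilon I.$$

The difference between the two sides has diagonal entries at most $\varepsilon$. By (2.2),

$$\big|H^j(y(\mu))_{1k}-\mu_j\big|\le\varepsilon\quad\text{for all }j.\tag{7.1}$$

The $D+2$ points $y^i$ are affinely dependent, so $y(\mu)=y(\mu')$ for some $\mu,\mu'$ with disjoint supports. For some $j$ we have $\mu_j\ge1/\nu$ and $\mu'_j=0$. Then (7.1) gives $1/\nu\le2\varepsilon$, a contradiction. □
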